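# Quantifying Overfitting for Arbitrary Regularizers: The Exact Worst Case in Terms of VC Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case cost of overfitting in binary classification for an arbitrary regularizer, in terms of the VC entropy of its sublevel sets. Zhu and Srebro (2025) treated discrete priors. We show that a class whose VC entropy on $n$ points is at most a concave function $\varphi(n)$ overfits, to first order, no more than the worst finite class described by $\big(\frac14\int_0^\infty\varphi(n)n^{-3/2}dn\big)^2$ bits, and that this is asymptotically exact for every shape of $\varphi$. In particular, one unit of VC dimension is worth fewer than $6.5$ bits, and the optimal constant in the $\sqrt{d/m}$ uniform convergence rate lies between $1$ and $1.5$. When the entropy is proportional to the sample size, we find the exact relation between training error, population error and entropy. This gives the worst-case limiting error of two-part-code Minimum Description Length (MDL) over all regularizers, for every penalty $\lambda>0$ and noise level $L^*$. It agrees with the discrete answer for large $\lambda$, but equals $\min\{1,H(L^*)/\lambda\}$ for $\lambda\le2$.

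## 1 Introduction

We study the regularization path of an arbitrary complexity measure $R$ in binary classification, that is, the predictors
$$\hat h_r(S)\in\arg\min_{R(h)\le r}L_S(h),\qquad r\in\mathbb R,$$
where $L_S$ is the zero-one error on $m$ independent examples.

When $R(h)=-\log\pi(h)$ for a discrete prior $\pi$, the worst case along this path is known. The constraint leaves at most $2^r$ predictors, so the expected excess error is at most
$$\sqrt{\frac{r\ln2}{2m}},\tag{1}$$
and independent predictors attain this when $1\ll r\ll m$. Further along the path, $r$ is proportional to $m$ and the excess error need not vanish. Grünwald and Langford (2007) showed that two-part-code MDL can land there. Zhu and Srebro (2025) computed its worst-case limiting error $\ell_\lambda(L^*)$ for each penalty $\lambda$ and noise level $L^*$. For all $\lambda\ge1$ this error is better than chance, so overfitting is *tempered* (Mallinar et al., 2022). They proposed their result as a baseline for specific complexity measures, and expected continuous ones to behave similarly.

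Bounding a rank, a degree or a number of real weights leaves infinitely many predictors. The classical substitute for description length is then the VC entropy, the expected logarithm of the number of labelings induced on a sample. It decides whether uniform convergence holds (Vapnik and Chervonenkis, 1971). But the standard ways of turning it into an error bound lose a logarithmic factor or a large constant, and even a factor of two can separate tempered overfitting from an error worse than chance.

How many bits is an infinite class worth? Can it overfit in ways that a finite class cannot? Is MDL still tempered? We give the following answers.

- An entropy bound $\varphi$ is worth exactly
$$\mathrm{DL}(\varphi)=\left(\frac14\int_0^\infty\frac{\varphi(n)}{n^{3/2}}\,dn\right)^2\tag{2}$$
bits. The bound (1) holds with $r=\mathrm{DL}(\varphi)$, up to an explicit lower-order term, and is asymptotically attained for every shape of $\varphi$ (Theorems 3.1 and 3.2). The worst class is a product of finite classes of independent predictors.
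- VC dimension $d$ is worth fewer than $6.5d$ bits, with no factor of $\log m$ (Corollary 7.1).
- When complexity is proportional to $m$, a second mechanism matters: memorizing labels, at one bit each, in a region where the predictor is otherwise wrong. The two mechanisms together give the exact worst case (Theorems 3.4 and 3.5).
- As a result, MDL is tempered for all regularizers and noise levels if and only if $\lambda\ge2$ (Corollary 3.6 and Proposition 4.1).

All upper bounds hold at finite sample sizes. They also have versions that depend only on the training set and hold along the whole path at once.

## 2 Formal Setup

The sample $S=(Z_1,\dots,Z_m)$ consists of independent draws $Z_i=(x_i,y_i)$ from a distribution $D$ on $\mathcal X\times\{0,1\}$. A predictor $h:\mathcal X\to\{0,1\}$ has population error $L(h)$ and training error $L_S(h)$.

For a class $\mathcal K$, let $N(\mathcal K,S)$ be the number of vectors $(h(x_1),\dots,h(x_m))$ with $h\in\mathcal K$. A *profile* is a concave nondecreasing function $\varphi$ on $[0,\infty)$ with $0\le\varphi(n)\le n$. We say that $(\mathcal K,D)$ *has profile* $\varphi$ if
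$$\mathbb E_{S\sim D^n}\log N(\mathcal K,S)\le\varphi(n)\quad\text{for all integers }n\ge0.$$
A class of $2^r$ predictors has profile $\min\{n,r\}$, for which (2) equals $r$.

The empirical counterpart uses subsamples. Let $T\subseteq[m]$ contain each index independently with probability $u$, and put
$$V_S(u)=\mathbb E_T\log N(\mathcal K,S_T),\qquad \Gamma_S(\mathcal K)=\frac cm\int_0^1\frac{V_S(u)}{u^{3/2}}\,du+\frac{V_S(1)}m,\qquad c=\sqrt{\frac{\ln2}{32}}\approx0.147 .$$

A *regularizer* is any function $R:\mathcal H\to\mathbb R$ on a class $\mathcal H$. Define
$$\mathcal H_h=\{h'\in\mathcal H:R(h')\le R(h)\},\qquad |h|_S=\log N(\mathcal H_h,S).$$
At most $k$ labelings come from predictors with $|h|_S\le\log k$. Hence, up to $\log(m+1)$ bits, $|h|_S$ is a valid code length for a receiver who knows the inputs. If $R=-\log\pi$, then $|h|_S\le-\log\pi(h)$. The corresponding two-part-code rule is
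$$\mathrm{MDL}_\lambda(S)\in\arg\min_{h\in\mathcal H:\ L_S(h)\le1/2}\ \lambda|h|_S+mH(L_S(h)).$$
Our results hold for any measurable tie-breaking. If no predictor is feasible, the output is arbitrary.

We take classes to be countable to avoid measurability questions. The upper bounds pass by limits to any $\mathcal H$ with a countable subclass such that each $h$ is a pointwise limit of members of that subclass with no larger $R$.

**Notation.** Logarithms written $\log$, entropies $H$ and mutual informations $I$ are in bits. For numbers $p,q\in[0,1]$, $H(p)$ and $\mathrm{KL}(p\Vert q)$ refer to Bernoulli distributions. The symbol $\oplus$ is addition modulo two.

## 3 Main Results

We begin with the part of the path where complexity is small compared with $m$.

**Theorem 3.1 (Upper Bound).** *(1) For any class $\mathcal K$, any $D$ and any $m$,*
$$\mathbb E\sup_{h\in\mathcal K}\big(L(h)-L_S(h)\big)\le\mathbb E\,\Gamma_S(\mathcal K).$$
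*If $(\mathcal K,D)$ has profile $\varphi$, the right-hand side is at most*
$$\sqrt{\frac{\mathrm{DL}(\varphi)\ln2}{2m}}+\frac{\varphi(m)}m.\tag{3}$$

*(2) If a fixed sample satisfies $V_S(u)\le\varphi(um)$ for a profile $\varphi$ and all $u\in[0,1]$, then for independent uniform signs $\varepsilon_i$,*
$$\mathbb E_\varepsilon\max_{h\in\mathcal K}\frac1m\sum_i\varepsilon_i(2h(x_i)-1)\le\sqrt{\frac{2\,\mathrm{DL}(\varphi)\ln2}{m}}.$$

Part (2) is the finite class lemma of Massart (2000), with $\mathrm{DL}(\varphi)$ replacing $\log|\mathcal K|$.

Even (1) is tight only for large classes, so we state tightness by scaling up the profile. Let $\varphi_d(n)=d\,\varphi(n/d)$, so that $\mathrm{DL}(\varphi_d)=d\,\mathrm{DL}(\varphi)$.

**Theorem 3.2 (Lower Bound).** *Let $\varphi$ be any profile and $0<b<\mathrm{DL}(\varphi)$. Whenever $d$ and $m/d$ are large enough, there are a finite class $\mathcal K$ and a distribution $D$ with profile $\varphi_d$ for which every empirical risk minimizer $\hat h$ satisfies*
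$$\mathbb EL(\hat h)-\min_{\mathcal K}L\ge\sqrt{\frac{bd\ln2}{2m}}.$$

Let $\mathrm{Cost}(\varphi,m)$ be the supremum of $\mathbb EL(\hat h)-\inf_{\mathcal K}L$ over empirical risk minimizers and pairs $(\mathcal K,D)$ with profile $\varphi$. This excess error is at most $\mathbb E\sup_{\mathcal K}(L-L_S)$. If $\mathrm{DL}(\varphi)<\infty$, then $\varphi(t)/\sqrt t\le\frac12\int_t^\infty\varphi(n)n^{-3/2}dn\to0$, so $\varphi_d(m)/m=o(\sqrt{d/m})$ as $m/d\to\infty$. The two theorems therefore match, which gives our main result.

**Corollary 3.3.** *For every profile $\varphi$, including those with $\mathrm{DL}(\varphi)=\infty$,*
$$\lim_{d\to\infty,\ m/d\to\infty}\sqrt{\frac md}\ \mathrm{Cost}(\varphi_d,m)=\sqrt{\frac{\mathrm{DL}(\varphi)\ln2}2}.$$

We now turn to complexity proportional to $m$. For a discrete prior, showing training error $p$ while having population error $q$ costs $\mathrm{KL}(p\Vert q)$ bits per example. For a general regularizer the cost is
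$$\Psi(p,q)=\min_{0\le s\le q-p}\left\{s+(1-s)\,\mathrm{KL}\Big(\frac p{1-s}\Big\Vert\frac{q-s}{1-s}\Big)\right\},\tag{4}$$
with $\Psi(0,1)=1$ and $\Psi(p,q)=0$ for $p\ge q$. Here $s$ is the mass of the memorized region. Define
$$Q_\lambda(q)=\min_{0\le p\le1/2}\{\lambda\Psi(p,q)+H(p)\},\qquad \bar\ell_\lambda(L^*)=\max\{q\in[0,1]:Q_\lambda(q)\le H(L^*)\}.$$

**Theorem 3.4 (Upper Bounds along the Path).** *Fix any regularizer, $D$, $m$ and $\delta\in(0,1)$, and let $t=\sqrt{\ln(8m^2/\delta)/(2m)}$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $h\in\mathcal H$:*
$$L(h)\le L_S(h)+\Gamma_S(\mathcal H_h)+5t,\tag{5}$$
$$\Psi\big(L_S(h),L(h)\big)\le|h|_S/m+9t.\tag{6}$$
*On the event (6), for all $\lambda>0$ and all $h^*\in\mathcal H$ with $L_S(h^*)\le1/2$,*
$$Q_\lambda\big(L(\mathrm{MDL}_\lambda(S))\big)\le H(L_S(h^*))+\lambda\big(|h^*|_S/m+9t\big).\tag{7}$$

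**Theorem 3.5 (Lower Bounds along the Path).** *(1) For any $0\le p\le q<1$ and $\eta>0$, there are a regularizer and a distribution such that, with probability tending to one, some $h$ has*
$$L_S(h)\le p+\eta,\qquad L(h)\ge q-\eta,\qquad |h|_S/m\le\Psi(p,q)+\eta.$$

*(2) For any $\lambda>0$, $L^*\in(0,\frac12)$ and $L'<\bar\ell_\lambda(L^*)$, there are a regularizer, a distribution and a predictor $h^*$ with $|h^*|_S=0$ and $L(h^*)=L^*$ such that $\liminf_m\mathbb EL(\mathrm{MDL}_\lambda(S))\ge L'$.*

**Corollary 3.6.** *Let $\lambda>0$, $L^*\in(0,\frac12)$ and $0\le b_m=o(m)$. Then*
$$\lim_{m\to\infty}\ \sup\ \mathbb EL(\mathrm{MDL}_\lambda(S))=\bar\ell_\lambda(L^*),$$
*where the supremum is over regularizers and distributions admitting some $h^*$ with $L(h^*)=L^*$ and $\mathbb E|h^*|_S\le b_m$. The value is approached by instances that do not depend on $m$.*

**Relationship with earlier uniform convergence bounds.** Vapnik and Chervonenkis (1971) count labelings on a doubled sample. Devroye (1982) recovers Hoeffding's exponent by counting on $m^2$ points, and Catoni (2004) and Leboeuf et al. (2021) optimize the size of the additional sample. Boucheron et al. (2000) show that the observed count can be used. All of these work at a single scale and lose a factor of order $\sqrt{\log(m/d)}$ for VC classes.

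Chaining removes that factor (Dudley, 1978; Talagrand, 1994; Haussler, 1995), at a large cost in the constant. Leboeuf et al. estimate that the explicit chaining bound of Lugosi (2002) overtakes Vapnik's bound only when $m\gtrsim10^{335}d$. We know of no earlier bound that is exact for a general entropy profile. Ranking predictors by $|h|_S$ comes from the luckiness framework of Shawe-Taylor et al. (1998), and related codes appear in Blum and Langford (2003) and Hutter (2007).

The proof of Theorem 3.1 uses three known ideas:

- revealing the labels of a random predictor at random points (Haussler et al., 1994; Haussler, 1995);
- hiding sample membership behind a coin (Steinke and Zakynthinou, 2020);
- chaining mutual information (Asadi et al., 2018; Zhou et al., 2022).

Exactness comes from an additional step, Lemma 5.1. It bounds the *sum* of the information about the sample and the remaining label uncertainty by a single copy of the entropy.

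## 4 The Tempering Function $\bar\ell_\lambda(L^*)$

The function $\ell_\lambda$ of Zhu and Srebro is obtained from the definition of $\bar\ell_\lambda$ by replacing $\Psi$ with $\mathrm{KL}$. Since $\Psi\le\mathrm{KL}$, we have $\bar\ell_\lambda\ge\ell_\lambda$. Both are nonincreasing in $\lambda$. Appendix A proves the following.

**Proposition 4.1.** *Let $L^*\in(0,\frac12)$.*

1. *If $0<\lambda\le2$, then $\bar\ell_\lambda(L^*)=\min\{1,H(L^*)/\lambda\}$.*
2. *If $\lambda\ge13H(L^*)/L^*$, then $\bar\ell_\lambda(L^*)=\ell_\lambda(L^*)$.*

For $\lambda\ge2$ the limiting error is thus at most $H(L^*)/2<1/2$. For $\lambda<2$ it is guaranteed to be better than chance only when $H(L^*)<\lambda/2$.

**Comparison with Zhu and Srebro (2025).** With enough regularization, their baseline is exactly right for all regularizers. With little regularization, it is too optimistic for a code that counts labelings. At the standard choice $\lambda=1$, their error $1-2^{-H(L^*)}$ is always below $1/2$, while $\bar\ell_1(L^*)=H(L^*)$ exceeds $1/2$ once $L^*>0.111$. Zhu et al. (2026) show that $\ell_\lambda$ does carry over to PAC-Bayes rules with continuous priors. Those rules charge a divergence from a fixed prior, which makes memorization in a region of near-certain error expensive.

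For interpolators, $\Psi(0,q)=q$, so (6) reads $L(h)\le|h|_S/m+9t$. This turns the random label test into a sharp guarantee. If uniformly random labels on the same inputs can be fit at complexity $R(h)$ with probability $2^{-\gamma m}$, then an interpolator $h$ has error at most $1-\gamma+9t$.

## 5 Generalization Guarantees and Proof of Upper Bounds

In Sections 5.1 and 5.2 the class is finite. The countable case follows by monotone limits.

### 5.1 The entropy integral (proof of Theorem 3.1)

Let $\hat h$ maximize $L-L_S$ over $\mathcal K$, and let $g(x,y)=\mathbf 1\{\hat h(x)\ne y\}$. For each $i$, independently draw a fresh example $Z_i'\sim D$, a coin $\sigma_i\sim\mathrm{Ber}(1/3)$, and a mark $U_i$ uniform on $[0,1]$. Define
$$W_i=\begin{cases}Z_i&\sigma_i=1,\\ Z_i'&\sigma_i=0,\end{cases}\qquad B_i=g(W_i),\qquad \xi_i=\begin{cases}-3&\sigma_i=1,\\ 3/2&\sigma_i=0.\end{cases}$$
The $W_i$ are i.i.d. from $D$. Also $\mathbb E\xi_i=0$ and $\mathbb E\xi_iB_i=\mathbb Eg(Z_i')-\mathbb Eg(Z_i)$, so
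$$\mathbb E\sup_{\mathcal K}(L-L_S)=\frac1m\sum_i\mathbb E\,\xi_iB_i.\tag{8}$$

At position $i$ and resolution $u$, an observer sees the later training examples and the losses at some of the earlier points $W_j$:
$$O_{i,u}=\Big(U_{<i},\ (W_j,B_j)_{j<i,\,U_j\le u},\ Z_{>i}\Big).$$
Put $J_i(u)=I(Z_i;O_{i,u})$ and $K_i(u)=H(B_i\mid W_i,O_{i,u})$, and write $V(u)=\mathbb EV_S(u)$.

**Lemma 5.1.** *For every $u\in[0,1]$,*
$$\sum_{i=1}^m\Big[\big(1-\tfrac u3\big)J_i(u)+uK_i(u)\Big]\le V(u).$$

*Proof.* Let $T_i=\{j\le i:U_j\le u\}$ and
$$F_i=H\big(B_{T_i}\mid U_{\le i},\,W_{T_i},\,Z_{>i}\big).$$
Then $F_0=0$. Given the marks and $W_{T_m}$, the vector $B_{T_m}$ takes at most $N(\mathcal K,W_{T_m})$ values, so $F_m\le V(u)$.

Fix $i$. Write $A=B_{T_{i-1}}$ and $C=(U_{<i},W_{T_{i-1}},Z_{>i})$, so that $O_{i,u}=(A,C)$. The variable $C$ is independent of $(Z_i,W_i)$. Hence
$$F_{i-1}=H(A\mid C,Z_i)=H(A\mid C)-J_i(u).$$
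Splitting on whether $U_i\le u$ gives
$$F_i=(1-u)H(A\mid C)+uH(A,B_i\mid C,W_i)=H(A\mid C)-uI(W_i;O_{i,u})+uK_i(u).$$

Let $P_1$ be the joint law of $(Z_i,O_{i,u})$ and $P_0$ the product of its marginals. These are the laws of $(W_i,O_{i,u})$ given $\sigma_i=1$ and $\sigma_i=0$. By convexity,
$$I(W_i;O_{i,u})=\mathrm{KL}\big(\tfrac13P_1+\tfrac23P_0\,\Vert\,P_0\big)\le\tfrac13J_i(u).$$
Thus $F_i-F_{i-1}\ge(1-u/3)J_i(u)+uK_i(u)$. Summing over $i$ proves the lemma. ∎

The next lemma combines the resolutions.

**Lemma 5.2.** *Let $\xi$ be bounded with mean zero, let $B\in\{0,1\}$, and let $(\mathcal G_u)_{0<u\le1}$ be increasing $\sigma$-fields. Put $v(u)=\mathbb E\,\mathrm{Var}(B\mid\mathcal G_u)$ and $K(u)=H(B\mid\mathcal G_u)$. Suppose that a nondecreasing function $J$ satisfies*
$$a(u):=\mathbb E\big[(\mathbb E[\xi\mid\mathcal G_u])^2\big]\le2\ln2\cdot J(u).$$
*Then*
$$\mathbb E\big[\xi\,\mathbb E[B\mid\mathcal G_1]\big]\le c\int_0^1\frac{J(u)+uK(u)}{u^{3/2}}\,du+2cJ(1)-8c\,v(1).$$

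*Proof.* Take $u_l=(l/k)^2$ and $\theta_l=16c\,l/k$ for $1\le l\le k$. Let $z_l$ and $r_l$ be the conditional expectations of $\xi$ and $B$ given $\mathcal G_{u_l}$, and write $a_l=a(u_l)$, $v_l=v(u_l)$. At $l=0$ use the trivial $\sigma$-field, so that $z_0=a_0=0$ and $v_0\le1/4$. Orthogonality of martingale increments and the AM–GM inequality give
$$\mathbb Ez_kr_k=\sum_{l=1}^k\mathbb E(z_l-z_{l-1})(r_l-r_{l-1})\le\sum_{l=1}^k\frac{a_l-a_{l-1}}{2\theta_l}+\sum_{l=1}^k\frac{\theta_l}2(v_{l-1}-v_l).$$

Since $a$ is nondecreasing, summation by parts bounds the first sum by
$$\frac{a(1)}{32c}+\frac1{64c}\int_0^1\frac{a(u)}{u^{3/2}}\,du.$$
The second sum equals $\frac{8c}k\sum_l(v_{l-1}-v_k)$. Since $v$ is monotone and bounded, as $k\to\infty$ this tends to
$$4c\int_0^1\frac{v(u)}{u^{1/2}}\,du-8c\,v(1).$$
Finally, $a\le64c^2J$ by hypothesis, and $4v\le K$ because $H(r)\ge4r(1-r)$. ∎

**Proof of Theorem 3.1, part (1).** Fix $i$ and let $\mathcal G_u$ be generated by $(W_i,O_{i,u})$. Take $P_0,P_1$ as above and let $\rho=dP_1/dP_0$, which exists because $J_i(u)$ is finite. The unconditional law has density $(\rho+2)/3$ with respect to $P_0$, and $\mathbb E[\xi_i\mid\mathcal G_u]=3(1-\rho)/(\rho+2)$. Therefore
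$$a(u)=\int\frac{3(\rho-1)^2}{\rho+2}\,dP_0\le2\int(\rho\ln\rho-\rho+1)\,dP_0=2\ln2\cdot J_i(u).$$
The pointwise inequality is the one from the usual proof of Pinsker's inequality, and is the reason for the bias $1/3$. To check it, note that both sides vanish to first order at $\rho=1$, and their second derivatives satisfy $54/(\rho+2)^3\le2/\rho$. So Lemma 5.2 applies.

Let $r=\mathbb E[B_i\mid\mathcal G_1]$. Since $|\xi_i+\frac34|=\frac94$,
$$\mathbb E\,\xi_i(B_i-r)=\mathbb E(\xi_i+\tfrac34)(B_i-r)\le\tfrac94\,\mathbb E|B_i-r|=\tfrac92v(1).$$
Adding this to Lemma 5.2 and using $4v(1)\le K_i(1)$ gives
$$\mathbb E\,\xi_iB_i\le c\int_0^1\frac{J_i(u)+uK_i(u)}{u^{3/2}}\,du+2cJ_i(1)+\big(\tfrac98-2c\big)K_i(1).$$

Now sum over $i$ and apply Lemma 5.1. The numerators sum to at most $V(u)/(1-u/3)\le V(u)+\frac u2V(1)$. Since $3c\le\frac98-2c$, the last two terms sum to at most $(\frac98-2c)V(1)$. Hence
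$$\sum_i\mathbb E\,\xi_iB_i\le c\int_0^1\frac{V(u)}{u^{3/2}}\,du+\big(\tfrac98-c\big)V(1).$$
As $c\ge1/8$, this and (8) prove the first claim. If $(\mathcal K,D)$ has profile $\varphi$, Jensen's inequality gives $V(u)\le\varphi(um)$. Substituting $n=um$ and using $4c=\sqrt{(\ln2)/2}$ gives (3). ∎

**Proof of Theorem 3.1, part (2).** Let $\hat h$ attain the maximum, and redefine
$$B_i=\hat h(x_i),\qquad O_{i,u}=(U_{<i},B_{T_{i-1}},\varepsilon_{>i}),\qquad J_i(u)=I(\varepsilon_i;O_{i,u}),\qquad K_i(u)=H(B_i\mid O_{i,u}).$$
The computation in Lemma 5.1 shows that $H(B_{T_i}\mid U_{\le i},\varepsilon_{>i})$ has increments $J_i(u)+uK_i(u)$. These therefore sum to at most $V_S(u)$.

By Pinsker's inequality, Lemma 5.2 applies with $\xi=\varepsilon_i$ and $\mathcal G_u$ generated by $O_{i,u}$. With $r=\mathbb E[B_i\mid\mathcal G_1]$, the remainder $\mathbb E\varepsilon_i(B_i-r)$ is at most $2v(1)$, and $(2-8c)v(1)\le2cK_i(1)$. So
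$$\sum_i\mathbb E\varepsilon_iB_i\le c\int_0^1\frac{V_S(u)}{u^{3/2}}\,du+2cV_S(1)\le c\int_0^\infty\frac{\varphi(um)}{u^{3/2}}\,du=4c\sqrt{m\,\mathrm{DL}(\varphi)}.$$
Multiply by $2/m$. ∎

### 5.2 Complexity proportional to the sample size

We use a dual form of $\Psi$, proved in Appendix A. Let
$$f_w(p,q)=(1-p)\ln w_0+p\ln w_1+1-(1-q)w_0-qw_1,$$
$$\Omega=\{(w_0,w_1):\ 0<w_1\le1\le w_0,\ \ \ln w_0+1-w_1\le\ln2\}.$$

**Lemma 5.3.** *On $[0,1]^2$, $\Psi\ln2=\max_{w\in\Omega}f_w$. The function $\Psi$ is convex, nonincreasing in $p$, nondecreasing in $q$, and $3$-Lipschitz in each argument. Also $\Psi(0,q)=q$.*

**Lemma 5.4.** *For any class $\mathcal K$, if $q=\inf_{\mathcal K}L$ and $p=\mathbb E\min_{\mathcal K}L_S$, then $m\Psi(p,q)\le\mathbb E\log N(\mathcal K,S)$.*

*Proof.* Fix $w\in\Omega$, and identify each predictor with its binary loss function $g$. For $\tau\in\{0,1\}^i$, let $\mathcal K_\tau$ be the set of $g$ with $(g(Z_1),\dots,g(Z_i))=\tau$. With empty maxima equal to zero, define
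$$\Phi_i=\mathbb E\ln\sum_{\tau\in\{0,1\}^i}\ \max_{g\in\mathcal K_\tau}\prod_{j>i}w_{g(Z_j)}.$$
Then $\Phi_0=m[(1-p)\ln w_0+p\ln w_1]$ and $\Phi_m=\mathbb E\ln N(\mathcal K,S)$. By Lemma 5.3, it suffices to prove
$$\Phi_{i-1}-\Phi_i\le(1-q)w_0+qw_1-1.\tag{9}$$

Condition on all examples except $Z_i$, and give $g$ the weight $\prod_{j>i}w_{g(Z_j)}$. For each $\tau\in\{0,1\}^{i-1}$ with $\mathcal K_\tau$ nonempty, let $M_\tau$ be the largest weight in $\mathcal K_\tau$, attained at $g_\tau$. Let $M=\sum_\tau M_\tau$. For a value $z$ of $Z_i$, let $M^0_\tau(z)$ be the largest weight among $g\in\mathcal K_\tau$ with $g(z)=0$. Set
$$r=\frac1M\sum_\tau g_\tau(z)M_\tau,\qquad s=\frac1M\sum_\tau g_\tau(z)M^0_\tau(z).$$
Then $0\le s\le r\le1$, and the mean of $r$ over $z\sim D$ is at least $q$.

The sum inside $\Phi_i$ is at least $M(1+s)$. In the sum inside $\Phi_{i-1}$, a pattern with $g_\tau(z)=0$ contributes $w_0M_\tau$. A pattern with $g_\tau(z)=1$ contributes
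$$\max\{w_0M^0_\tau,\ w_1M_\tau\}\le w_0M^0_\tau+w_1(M_\tau-M^0_\tau).$$
The difference of the two logarithms is therefore at most
$$\ln\frac{(1-r+s)w_0+(r-s)w_1}{1+s}.$$
This is monotone in $s$, so it is largest at $s=0$ or $s=r$. At $s=0$ it is at most $(1-r)w_0+rw_1-1$. At $s=r$ it equals
$$\ln w_0-\ln(1+r)\le(1-r)\ln w_0+r(\ln w_0-\ln2)\le(1-r)(w_0-1)+r(w_1-1),$$
which is the same bound. Here we used $\ln(1+r)\ge r\ln2$ and $w\in\Omega$. Averaging over $z$ proves (9). ∎

**Proof of Theorem 3.4.** Appendix B derives (5) and (6) from Theorem 3.1 and Lemma 5.4 by concentration. For (7), apply (6) to $\hat h=\mathrm{MDL}_\lambda(S)$ to get
$$Q_\lambda(L(\hat h))\le\lambda\Psi(L_S(\hat h),L(\hat h))+H(L_S(\hat h))\le\lambda|\hat h|_S/m+H(L_S(\hat h))+9\lambda t.$$
By the definition of $\hat h$, replacing it with $h^*$ can only increase the right-hand side. ∎

**Proof of Corollary 3.6.** Take $\delta=1/m$. By the inequalities of Markov and Hoeffding, with probability $1-o(1)$ the predictor $h^*$ is feasible and the right-hand side of (7) is at most $H(L^*)+o(1)$. This is uniform over instances. The function $Q_\lambda$ is nondecreasing and exceeds $H(L^*)$ at every $q>\bar\ell_\lambda(L^*)$, which gives the upper bound. The lower bound is Theorem 3.5. ∎

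## 6 Lower Bound Constructions and Proofs

Both constructions build on the independent bad predictors of Grünwald and Langford (2007) and Zhu and Srebro (2025).

### 6.1 Lower bound for a given profile (proof of Theorem 3.2)

Interpolate $\varphi$ linearly on a finite grid $0=t_0<t_1<\dots<t_J$ and keep it constant after $t_J$. By concavity, the resulting function $\psi$ satisfies
$$\psi(t)=\sum_{j=1}^J\mu_j\min\{t,t_j\}\le\varphi(t),\qquad \mu_j\ge0,\qquad \sum_j\mu_j\le1.$$
Direct integration gives $\sqrt{\mathrm{DL}(\psi)}=\sum_j\mu_j\sqrt{t_j}$. By Fatou's lemma, we can choose the grid and $\eta\in(0,1)$ so that $(1-\eta)\sum_j\mu_j\sqrt{t_j}>\sqrt b$. Discard indices with $\mu_j=0$. Let $d\to\infty$ and $m/d\to\infty$, and put
$$k_j=\lfloor d\mu_jt_j\rfloor,\qquad \gamma_j=(1-\eta)\sqrt{\frac{k_j\ln2}{2\mu_jm}}.$$

An input falls in region $j$ with probability $\mu_j$. There the label $y$ is uniform, and the input carries $2^{k_j}$ bits. Bit $x[0]$ equals $y\oplus\mathrm{Ber}(\frac12-\gamma_j)$, and the others are independent fair coins. A predictor chooses one bit to output in each region. On the remaining probability mass, the label and all predictors are $0$.

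If $n_j$ of $n$ examples fall in region $j$, then $\log N\le\sum_j\min\{n_j,k_j\}$. The mean of this is at most $\sum_j\min\{\mu_jn,k_j\}\le\varphi_d(n)$, so the pair has profile $\varphi_d$.

Empirical risk minimization acts separately in each region. Condition on the number $m_j$ of training examples in region $j$, which is $(1+o(1))\mu_jm$ with probability tending to one. We use the moderate deviation estimate (Dembo and Zeitouni, 1998, Theorem 3.7.1): if $a\to\infty$ and $a/n\to0$, then
$$\Pr\big[\mathrm{Bin}(n,\tfrac12)\le n/2-\sqrt{an/2}\big]=e^{-(1+o(1))a}.$$
With $a=(1-\eta/2)^2k_j\ln2$, it shows that with probability tending to one, some fair bit has training error rate in the region at most
$$\frac12-\Big(1-\frac\eta2\Big)\sqrt{\frac{k_j\ln2}{2m_j}}.$$
The rate of $x[0]$ is $\frac12-\gamma_j+O_P(m_j^{-1/2})$, which is larger with probability tending to one, since $k_j\to\infty$. In that event every minimizer chooses a fair bit in every region, and its excess error is
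$$\sum_j\mu_j\gamma_j=(1-\eta+o(1))\sqrt{\frac{d\ln2}{2m}}\sum_j\mu_j\sqrt{t_j}.$$
Excess error is nonnegative, so the bound in expectation follows. ∎

### 6.2 Lower bound for $\mathrm{MDL}_\lambda$ (proof of Theorem 3.5)

We add a region where every labeling can be fit, as in the nonfalsifiability theorems of Vapnik (1998). Given $p\le q<1$, let $s$ attain (4), and put $p'=p/(1-s)$ and $q'=(q-s)/(1-s)$.

The label $y$ is uniform. The input consists of an independent uniform $u\in[0,1]$ and bits $x[0],x[1],\dots$, which are independent given $(u,y)$. Let $x[0]=y\oplus\mathrm{Ber}(L^*)$, where $L^*$ is arbitrary for part (1). For $i\ge1$, let $x[i]=1-y$ if $u<s$, and $x[i]=y\oplus\mathrm{Ber}(q')$ otherwise. The predictors are
$$h^*(x)=x[0],\quad R(h^*)=0;\qquad\quad h_{i,E}(x)=x[i]\oplus\mathbf 1\{u\in E\},\quad R(h_{i,E})=i.$$
Here $E\subseteq[0,s)$ ranges over finite unions of rational intervals of total length at most $\eta$. Then $|h^*|_S=0$, and every other predictor has population error at least $q-\eta$.

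Suppose $M$ training examples have $u<s$, and let $n=m-M$. On the other $n$ examples, each bit $i\ge1$ independently makes at most $p'n$ errors with probability at least $2^{-n\mathrm{KL}(p'\Vert q')-O(\log n)}$, by the method of types. So with probability tending to one, the first such bit has $\log i\le n\,\mathrm{KL}(p'\Vert q')+O(\log m)$. Choose $E$ to cover the $M$ examples. Since $M/m\to s$ in probability,
$$L_S(h_{i,E})\le p+o_P(1),\qquad \frac{|h_{i,E}|_S}m\le\frac{\log(1+i2^M)}m\le\Psi(p,q)+o_P(1).$$
This proves part (1).

For part (2), let $q_0=\bar\ell_\lambda(L^*)$ and let $p_0$ attain $Q_\lambda(q_0)$. Then $p_0\le L^*\le q_0$. Take $(p,q)=\theta(p_0,q_0)$, with $\theta\in(0,1)$ and $\eta$ chosen so that $q-\eta\ge L'$. By convexity, $\Psi(p,q)\le\theta\Psi(p_0,q_0)$. Either $p_0>0$ and $H(p)<H(p_0)$, or $p_0=0$ and $\Psi(p_0,q_0)=q_0>0$. In both cases
$$\lambda\Psi(p,q)+H(p)<H(L^*).$$
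The objective of $h^*$, divided by $m$, tends to $H(L^*)$. So with probability tending to one, $h_{i,E}$ is feasible and beats $h^*$, and the output has error at least $L'$. ∎

## 7 Contrast with VC Dimension

A bound on VC dimension implies an entropy profile, but it is a stronger assumption. Our upper bound still comes within a factor of $1.5$ of the truth.

**Corollary 7.1.** *Let $C_0=\sqrt{2\ln2}\,\log(1+\sqrt2)=1.497\ldots$ If $\mathcal K$ has VC dimension $d\ge1$, then for every $D$ and $m\ge2d$,*
$$\mathbb E\sup_{\mathcal K}(L-L_S)\le C_0\sqrt{d/m}+H(d/m).$$
*For every $m$ and every sample, the Rademacher average in Theorem 3.1(2) is at most $2C_0\sqrt{d/m}$. In neither statement can $C_0$ be replaced by a constant below $1$.*

*Proof.* By the Sauer–Shelah lemma, $\log N\le\varphi(n)$ on any $n$ points, where $\varphi(n)=n$ for $n\le2d$ and $\varphi(n)=nH(d/n)$ for $n\ge2d$. This is a continuously differentiable profile, with $-\varphi''(n)=d/(n(n-d)\ln2)$ for $n>2d$. Integrating by parts twice,
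$$\sqrt{\mathrm{DL}(\varphi)}=\int_{2d}^\infty\sqrt n\,\big(-\varphi''(n)\big)\,dn=2\sqrt d\,\log(1+\sqrt2).$$
So $\mathrm{DL}(\varphi)<6.5d$, and both upper bounds follow from Theorem 3.1.

For the lower bounds, take $d$ even, $x$ uniform on $[0,1]$, $y=0$, and the class of unions of at most $d/2$ rational intervals. For a function $f$ on $[0,1]$, let $G(f)\ge0$ be the supremum of the sum of its increments over $d/2$ disjoint intervals. The functional $G$ is continuous in the uniform norm. Replacing a Brownian motion $\beta$ by its bridge changes $G$ by at most $|\beta(1)|$. By Donsker's theorem and Fatou's lemma, letting $m\to\infty$ reduces both claims to $\mathbb EG(\beta)\ge(1-o(1))\sqrt d$ as $d\to\infty$.

We use the renewal structure of Brownian extrema (Neveu and Pitman, 1989). Split time into cycles of two stages. The first ends when $\beta$ is $a$ above its minimum in that stage, and the second ends when $\beta$ is $a$ below its maximum in that stage. Each stage has mean length $a^2$, as it is the hitting time of $a$ by a reflected Brownian motion. By optional stopping, the maximum of the second stage exceeds its starting value by $a$ on average.

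A cycle thus has mean length $2a^2$ and contains an interval of mean increment $2a$. Take $a^2=(1-\eta)/d$. By scaling and the law of large numbers, with probability tending to one the first $d/2$ cycles end before time $1$, and their increments sum to $(1+o(1))\sqrt{(1-\eta)d}$. Let $\eta\to0$. ∎

## 8 Summary and Discussion

While complexity is small compared with the sample size, independent predictors remain the worst case for a given entropy profile, and (2) converts the profile into a description length without loss. When complexity is proportional to the sample size, memorization must be added. This changes $\mathrm{KL}$ to $\Psi$ and moves the threshold for tempered MDL from $\lambda=1$ to $\lambda=2$.

These results are exact in the worst case, and a particular class may do much better, as shortest programs do relative to the discrete baseline (Manoj and Srebro, 2023). Two questions remain open. We have not found the optimal constant for VC dimension within $[1,C_0]$. We also do not know the exact worst case in the proportional regime when the whole profile is given, rather than only its value at $m$.

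## References

- A. Asadi, E. Abbe and S. Verdú (2018). Chaining mutual information and tightening generalization bounds. *NeurIPS*.
- A. Blum and J. Langford (2003). PAC-MDL bounds. *COLT*.
- S. Boucheron, G. Lugosi and P. Massart (2000). A sharp concentration inequality with applications. *Random Structures & Algorithms* 16.
- O. Catoni (2004). Improved Vapnik Cervonenkis bounds. arXiv:math/0410280.
- A. Dembo and O. Zeitouni (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.
- L. Devroye (1982). Bounds for the uniform deviation of empirical measures. *J. Multivariate Anal.* 12.
- R. Dudley (1978). Central limit theorems for empirical measures. *Ann. Probab.* 6.
- P. Grünwald and J. Langford (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning* 66.
- D. Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
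- D. Haussler, M. Kearns and R. Schapire (1994). Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning* 14.
- M. Hutter (2007). The loss rank principle for model selection. *COLT*.
- J.-S. Leboeuf, F. LeBlanc and M. Marchand (2021). Improving generalization bounds for VC classes using the hypergeometric tail inversion. arXiv:2111.00062.
- G. Lugosi (2002). Pattern classification and learning theory. In *Principles of Nonparametric Learning*. Springer.
- N. Mallinar et al. (2022). Benign, tempered, or catastrophic: a taxonomy of overfitting. arXiv:2207.06569.
- N. Manoj and N. Srebro (2023). Interpolation learning with minimum description length. arXiv:2302.07263.
- P. Massart (2000). Some applications of concentration inequalities to statistics. *Ann. Fac. Sci. Toulouse* 9.
- J. Neveu and J. Pitman (1989). Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion. *Séminaire de Probabilités* XXIII.
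- J. Shawe-Taylor, P. Bartlett, R. Williamson and M. Anthony (1998). Structural risk minimization over data-dependent hierarchies. *IEEE Trans. Inf. Theory* 44.
- T. Steinke and L. Zakynthinou (2020). Reasoning about generalization via conditional mutual information. *COLT*.
- M. Talagrand (1994). Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* 22.
- V. Vapnik (1998). *Statistical Learning Theory*. Wiley.
- V. Vapnik and A. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16.
- R. Zhou, C. Tian and T. Liu (2022). Stochastic chaining and strengthened information-theoretic generalization bounds. *ISIT*.
- X. Zhu, M. Ohannessian and N. Srebro (2026). Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification. arXiv:2603.22644.
- X. Zhu and N. Srebro (2025). Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. arXiv:2503.02110.

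## Appendix A: Properties of $\Psi$ and $\bar\ell_\lambda$

**Proof of Lemma 5.3.** The inequality $\ln x\le x-1$ gives $f_w(p,q)\le\mathrm{KL}(p\Vert q)\ln2$, with equality at $w=(\frac{1-p}{1-q},\frac pq)$. For $w\in\Omega$, the affine function $f_w$ is nonincreasing in $p$ and nondecreasing in $q$, and $f_w(0,1)\le\ln2$.

If $p\ge q$, then $f_w(p,q)\le f_w(q,q)\le0$, with equality at $w=(1,1)$. If $p<q$, write $(p,q)=s(0,1)+(1-s)(p',q')$ as in (4). Then
$$f_w(p,q)=sf_w(0,1)+(1-s)f_w(p',q')\le\big[s+(1-s)\mathrm{KL}(p'\Vert q')\big]\ln2.$$
It remains to find $s$ and $w\in\Omega$ giving equality.

- If $p=0$, take $s=q$ and $w=(1,1-\ln2)$. This also shows $\Psi(0,q)=q$.
- If $q=1$, take $s=1-p$ and $w=(2,1)$.
- Otherwise let $w(s)=(\frac{1-s-p}{1-q},\frac p{q-s})$, which gives equality in the $\mathrm{KL}$ term. The quantity $f_{w(s)}(0,1)$ is continuous in $s$ and vanishes at $s=q-p$. If it is at most $\ln2$ at $s=0$, take $s=0$. If not, take an $s$ at which it equals $\ln2$.

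Convexity and monotonicity follow from the dual form. On $\Omega$ we have $w_0\le2$ and $w_1\ge1-\ln2$, so both slopes of $f_w/\ln2$ are smaller than $3$ in absolute value. ∎

**Proof of Proposition 4.1.** (1) Taking $p=0$ gives $Q_\lambda(q)\le\lambda q$. Since $H(L^*)<1$, it suffices to prove $Q_\lambda(q)\ge\min\{\lambda q,1\}$. We first show
$$2\Psi(p,q)+H(p)\ge2q\qquad\text{for }p,q\le\tfrac12.\tag{10}$$
If $p\ge q$, this follows from $H(p)\ge2p$. Otherwise let $s,p',q'$ attain (4). Then $q'\le\frac12$, and $H(p)\ge(1-s)H(p')$ by concavity. Jensen's inequality gives
$$2\,\mathrm{KL}(p'\Vert q')+H(p')\ge-\log\big(q'^2+(1-q')^2\big)=1-\log\big(1+(1-2q')^2\big).$$
The last expression is concave in $q'$ on $[0,\frac12]$, with endpoint values $0$ and $1$, so it is at least $2q'$. The left side of (10) is thus at least $2s+2(1-s)q'=2q$.

For $q\le\frac12$ and $\lambda\le2$, multiplying (10) by $\lambda/2$ gives $\lambda\Psi(p,q)+H(p)\ge\lambda q$. For $q>\frac12$, convexity and $\Psi(p,0)=0$ give $\Psi(p,q)\ge2q\Psi(p,\frac12)\ge q(1-H(p))$. Hence
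$$\lambda\Psi(p,q)+H(p)\ge\lambda q(1-H(p))+H(p)\ge\min\{\lambda q,1\}.$$

(2) Here $\lambda>2$, so $q=\bar\ell_\lambda(L^*)$ lies in $[L^*,\frac12)$. Let $p$ attain $Q_\lambda(q)$, so that $p\le L^*\le q$. For $x\in[2q/3,q]$, the pair $(\frac{1-x}{1-q},\frac xq)$ lies in $\Omega$, because $\ln\frac43+\frac13<\ln2$. So $\Psi(x,q)=\mathrm{KL}(x\Vert q)$ on this interval.

If $p<2q/3$, the bound $\mathrm{KL}(x\Vert q)\ge(q-x)^2/(2q\ln2)$ for $x\le q$ would give
$$\lambda\Psi(p,q)\ge\lambda\,\mathrm{KL}(2q/3\,\Vert\,q)\ge\frac{\lambda L^*}{18\ln2}>H(L^*),$$
a contradiction. Therefore $\lambda\mathrm{KL}(p\Vert q)+H(p)\le H(L^*)$, and $q\le\ell_\lambda(L^*)$. ∎

## Appendix B: Uniformity along the Regularization Path

We prove (5) and (6). Let $G_S(\mathcal K)$ be either $\Gamma_S(\mathcal K)$ or $\frac1m\log N(\mathcal K,S)$. In both cases $G_S$ is monotone in $\mathcal K$ and takes values in $[0,2]$. Replacing one example changes $V_S(u)$ by at most $u$, and hence changes $G_S$ by at most $2/m$.

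For integers $0\le j\le2m$ and $0\le k\le m$, define the nonrandom classes
$$\mathcal K_j=\{h:\mathbb EG_S(\mathcal H_h)\le j/m\},\qquad \mathcal K_{j,k}=\{h\in\mathcal K_j:L(h)\ge k/m\}.$$
The sets $\mathcal H_h$ are nested, and $\mathcal K_j$ is the union of those with $h\in\mathcal K_j$. Taking monotone limits gives
$$\mathbb EG_S(\mathcal K_j)\le j/m\qquad\text{and}\qquad\mathbb E\inf_{h\notin\mathcal K_j}G_S(\mathcal H_h)\ge j/m,$$
whenever the sets involved are nonempty. By McDiarmid's inequality and a union bound over at most $8m^2$ events, with probability at least $1-\delta$ all of the following hold:
$$\min_{\mathcal K_{j,k}}L_S\ge\mathbb E\min_{\mathcal K_{j,k}}L_S-t,\qquad \inf_{h\notin\mathcal K_j}G_S(\mathcal H_h)\ge\frac jm-2t.$$

Given $h$, take $j=\lceil m\,\mathbb EG_S(\mathcal H_h)\rceil$, $k=\lfloor mL(h)\rfloor$ and $\mathcal K=\mathcal K_{j,k}$. Then $h\in\mathcal K$, and $h\notin\mathcal K_{j-1}$ if $j\ge1$. Since $1/m\le t$,
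$$q:=\inf_{\mathcal K}L\ge L(h)-t,\qquad p:=\mathbb E\min_{\mathcal K}L_S\le L_S(h)+t,\qquad \mathbb EG_S(\mathcal K)\le G_S(\mathcal H_h)+3t.$$

For the first choice of $G_S$, Theorem 3.1 gives $q-p\le\mathbb EG_S(\mathcal K)$, which yields (5). For the second, Lemma 5.4 gives $\Psi(p,q)\le\mathbb EG_S(\mathcal K)$, and Lemma 5.3 gives $\Psi(L_S(h),L(h))\le\Psi(p,q)+6t$. This yields (6). ∎
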